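\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\fV}{\mathfrak{V}}
\newcommand{\hT}{\hat{\mathcal{T}}}
\newcommand{\pto}{\overset{p}{\rightarrow}}
\newcommand{\dto}{\overset{d}{\rightarrow}}
\newcommand{\QED}{$\mathcal{QED}$.}

\title{A Short Proof of Bootstrap Validity for the\\ Max-Correlation White Noise Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

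\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of Hill and Motegi's theorem that the max-correlation white noise test with a dependent wild bootstrap has correct asymptotic size and is consistent. The data may be residuals from a near epoch dependent process, and the maximum lag diverges. We treat the sample statistic as a bootstrap draw whose multipliers all equal one. One first order expansion and one martingale central limit theorem then show that, under the null, the statistic and its bootstrap copies are asymptotically iid. The moments of the p-value follow by symmetry. No conditional limit theory or secondary blocking is needed, and the moment and smoothness conditions are weaker than the original ones. We also show that a no-ties property used in the original proof, which holds for the maximum and portmanteau statistics, cannot be dropped.
\end{abstract}

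\section{Introduction}\label{sec:intro}

We give a short proof of the main theorem of \citet[Theorem 2.5]{HM}, henceforth HM, on the validity of a bootstrapped max-correlation test. The model is
\begin{equation}\label{model}
y_t=f(x_{t-1},\phi_0)+\epsilon_t\sigma_t(\theta_0),
\end{equation}
where $f$ is a response function, $\sigma_t$ is a volatility process, and $\phi$ is a subvector of the parameter $\theta$. Either part of the filter may be absent. Write $\gamma(h)\equiv E[\epsilon_t\epsilon_{t-h}]$ and $\rho(h)\equiv\gamma(h)/\gamma(0)$. The hypotheses are
\[
H_0:\rho(h)=0\text{ for all }h\geq1\qquad\text{and}\qquad H_1:\rho(h)\neq0\text{ for some }h\geq1 .
\]
Given an estimator $\hat\theta_n$, put
\[
\epsilon_t(\theta)\equiv\frac{y_t-f(x_{t-1},\phi)}{\sigma_t(\theta)},\qquad
\hat\gamma_n(h)\equiv\frac1n\sum_{t=1+h}^n\epsilon_t(\hat\theta_n)\epsilon_{t-h}(\hat\theta_n),\qquad
\hat\rho_n(h)\equiv\frac{\hat\gamma_n(h)}{\hat\gamma_n(0)} .
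\]
With weights $\hat\omega_n(h)$ and maximum lag $\cL$, the statistic is
\[
\hT_n(\cL)\equiv\vartheta\left(\left[\sqrt n\,\hat\omega_n(h)\hat\rho_n(h)\right]_{h=1}^{\cL}\right),
\]
the leading transform being $\vartheta(a)=\max_h|a_h|$. HM compute a p-value by applying the dependent wild bootstrap of \citet{Shao} to a linearization of $\hat\rho_n(h)$. Their theorem says that, along some sequence $\cL_n\to\infty$, the rejection probability tends to the nominal level under $H_0$ and to one under $H_1$.

HM's proof is the only one we know of, and it has three layers. Three lemmas on arrays carry convergence in probability and in distribution from a fixed to an increasing number of lags. The sample correlations are handled by an expansion and the central limit theorem of \citet{deJong} for near epoch dependent [NED] arrays. The bootstrap is then analyzed separately, conditionally on the sample. That step, which is written out for Gaussian multipliers, needs uniform laws of large numbers, a split of each bootstrap block into a long and a short piece, and arguments from inside de Jong's proof. Blocking also underlies related results, such as those of \citet{Calhoun} for block bootstraps under NED and \citet{NY} for dependent two-point multipliers. Explicit growth rates for $\cL_n$ are obtained under other assumptions by \citet{XiaoWu} and \citet{Hill}, neither of whom proves bootstrap validity.

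Our argument rests on three observations. First, let $\varphi_{i,t}$ be the multipliers of the $i^{th}$ bootstrap draw and set $\varphi_{0,t}\equiv1$. Then $\varphi_{0,t},\varphi_{1,t},\ldots$ are orthonormal and constant on blocks. Constancy lets a martingale approximation of the data pass through the multipliers, and orthonormality makes the resulting martingales asymptotically independent with a common law. Thus one calculation covers the sample and the bootstrap. Second, the $k^{th}$ moment of the ideal p-value is the probability that the statistic is no larger than any of $k$ bootstrap copies. By symmetry this tends to $1/(k+1)$, the $k^{th}$ moment of the uniform law. Third, the theorem concerns rejection probabilities, which are real numbers. The lag can therefore stay fixed until the last step.

The tools are classical. The martingale approximation goes back to \citet{Gordin}, \citet{Hannan} and \citet{Heyde}; see also \citet{Volny} and, for weighted sums, \citet{PU}. Studying a statistic jointly with its resampled copies is an idea of \citet{Hoeffding}, developed for multiplier and general bootstraps by \citet{BK16,BK19}. The symmetry argument is the one behind Monte Carlo tests \citep{Dwass}, and the closing diagonal choice of $\cL_n$ is the idea of HM's Lemma A.1. What we add is the combination, which removes the conditional analysis altogether. We use no lemma of HM and no limit theorem for NED processes or for the bootstrap.

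Two points in HM's statement need care. The size claim requires the limit law of the statistic at a fixed lag to have no atoms. HM's proof uses this property and each of their examples has it, but their axioms for $\vartheta$ do not imply it, and without it the claim is false. We therefore state it as an assumption. Further, their bound on the growth of $\cL_n$ is a property of the sequence whose existence is asserted, and we prove it in that sense. It is neither sufficient nor necessary for an arbitrary sequence.

Section \ref{sec:test} states the assumptions and results. Section \ref{sec:scope} gives examples that settle the two points just raised, and Section \ref{sec:conclude} concludes. The proofs are in Appendix \ref{app}.

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L_p$-norm and $I(\cdot)$ for an indicator. The constants $K<\infty$ and $\iota>0$ may change from line to line. A function of $\theta$ shown without its argument is evaluated at $\theta_0$.

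\section{Max-Correlation Test}\label{sec:test}

\subsection{Assumptions}

Let $\{\upsilon_t\}$ be stationary with strong mixing coefficients $\alpha^{(\upsilon)}_l$, and let $\fV_s^t\equiv\sigma(\upsilon_s,\ldots,\upsilon_t)$. A process $W_t$ is $L_q$-NED with size $1/2$ if $\|W_t-E[W_t|\fV_{t-l}^{t+l}]\|_q\leq Kl^{-1/2-\iota}$ for all $t$ and $l\geq1$. As usual, $\sigma_t(\cdot)$ and the estimating equations $m_t(\cdot)$ below are time-invariant measurable functions of the history of $\{x_t,y_t\}$. We take the data and $\{\upsilon_t\}$ to be jointly stationary; Remark \ref{rm:joint} in the appendix shows that this loses no generality.

\begin{assumption}[data and weights]\label{as:dgp}\ \\
a. $\{x_t,y_t\}$ is stationary and ergodic.\\
b. $E[\epsilon_t]=0$ and $0<E|\epsilon_t|^r<\infty$ for some $r>4$; $\epsilon_t$ is $L_4$-NED with size $1/2$; and $\alpha^{(\upsilon)}_l=O(l^{-r/(r-4)-\iota})$.\\
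c. $\hat\omega_n(h)\pto\omega(h)$ for each $h$, where $\omega(h)\in(0,\infty)$ is a constant.
\end{assumption}

Define $G_t(\theta)\equiv(\partial/\partial\theta)f(x_{t-1},\phi)$ and $s_t(\theta)\equiv(\partial/\partial\theta)\ln\sigma_t(\theta)$, so that
\begin{equation}\label{grad}
\frac{\partial}{\partial\theta}\epsilon_t(\theta)=-\epsilon_t(\theta)s_t(\theta)-\frac{G_t(\theta)}{\sigma_t(\theta)} .
\end{equation}
Let $\cD(h)$ be the mean of $-(\partial/\partial\theta)\{\epsilon_t(\theta)\epsilon_{t-h}(\theta)\}$ at $\theta_0$. With $\cA$ and $m_t$ from the next assumption, put
\[
r_t(h)\equiv\frac{\epsilon_t\epsilon_{t-h}-\gamma(h)-\cD(h)'\cA m_t}{\gamma(0)}
\qquad\text{and}\qquad z_t(h)\equiv r_t(h)-\rho(h)r_t(0).
\]
When there is no filter, all terms that involve $\theta$ or $m_t$ are dropped.

\begin{assumption}[filter and plug-in]\label{as:plug}
Let $\cN$ be some closed ball of positive radius centered at $\theta_0$.\\
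a. On $\cN$, $f$ and $\sigma_t$ are continuously differentiable in $\theta$ and $\sigma_t(\theta)\geq\iota$. The variable $\sup_{\theta\in\cN}\{\|G_t(\theta)\|+\|s_t(\theta)\|\}$ is square integrable.\\
b. $\sqrt n(\hat\theta_n-\theta_0)=\cA n^{-1/2}\sum_{t=1}^nm_t+o_p(1)$ for a constant matrix $\cA$, where $m_t=m_t(\theta_0)$ has mean zero, is $L_{r/2}$-bounded, and is $L_2$-NED with size $1/2$.\\
c. $m_t(\theta)$ is continuously differentiable on $\cN$, $E\sup_{\theta\in\cN}\|(\partial/\partial\theta)m_t(\theta)\|<\infty$, and an estimator $\hat\cA_n\pto\cA$ is available.\\
d. For each $\cL$, the smallest eigenvalue of the variance of $[n^{-1/2}\sum_{t=1}^nz_t(h)]_{h=1}^{\cL}$ has a positive limit inferior.
\end{assumption}

\begin{assumption}[transform]\label{as:map}
For each $\cL$:\\
a. $\vartheta:\mathbb R^{\cL}\to[0,\infty)$ is continuous, and $\vartheta(a)\to\infty$ as $\|a\|\to\infty$.\\
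b. Every level set of $\vartheta$ has Lebesgue measure zero.
\end{assumption}

\begin{remark}
HM's Assumptions 1 and 2.a,b,c$'$,d, with their consistent $\hat\cA_n$, imply Assumptions \ref{as:dgp} and \ref{as:plug}. We need one derivative of the filter, with a second moment, where they take three derivatives with fourth or sixth moments. We also do without their rates $O_p(n^{-\kappa})$ for the weights and $O_p(n^{-\zeta})$ for the plug-in remainder.
\end{remark}

\begin{remark}
Assumption \ref{as:map}.a keeps two of HM's axioms for $\vartheta$. Assumption \ref{as:map}.b is equivalent to continuity of the distribution function of $\vartheta$ at a nonsingular Gaussian vector, which HM invoke in proving their Theorem 2.5. It holds for $\max_h|a_h|$, $\sum_h|a_h|$ and $\sum_ha_h^2$, since a ray from the origin meets each level set at most once.
\end{remark}

\subsection{Dependent Wild Bootstrap}

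Cut $\{1,\ldots,n\}$ into consecutive blocks of length $b_n$, where $b_n\to\infty$ and $b_n/n\to0$. The last block may be shorter. Let $\{\xi_{i,j}\}_{i,j\geq1}$ be iid with mean zero and variance one, independent of the data and of $\{\upsilon_t\}$. For draw $i\geq1$ set $\varphi_{i,t}\equiv\xi_{i,j}$ when $t$ lies in block $j$. Define
\[
\hat\cD_n(h)\equiv-\frac1n\sum_{t=1+h}^n\frac{\partial}{\partial\theta}\{\epsilon_t(\theta)\epsilon_{t-h}(\theta)\}\Big|_{\theta=\hat\theta_n},\qquad
\hat{\mathcal E}_{t,h}\equiv\epsilon_t(\hat\theta_n)\epsilon_{t-h}(\hat\theta_n)-\hat\cD_n(h)'\hat\cA_nm_t(\hat\theta_n),
\]
and the bootstrapped correlations
\begin{equation}\label{rhoboot}
\hat\rho_{n,i}(h)\equiv\frac{1}{\hat\gamma_n(0)}\,\frac1n\sum_{t=1+h}^n\varphi_{i,t}\left\{\hat{\mathcal E}_{t,h}-\frac1n\sum_{u=1+h}^n\hat{\mathcal E}_{u,h}\right\}.
\end{equation}
The bootstrapped statistics and the p-value based on $M_n$ draws are\footnote{The weights enter the bootstrapped statistic as they do in HM's Lemma A.7. HM also assume a fourth moment for the multipliers, which we do not need.}
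\[
\hT_{n,i}(\cL)\equiv\vartheta\left(\left[\sqrt n\,\hat\omega_n(h)\hat\rho_{n,i}(h)\right]_{h=1}^{\cL}\right),\qquad
\hat p_n(\cL)\equiv\frac1{M_n}\sum_{i=1}^{M_n}I\left(\hT_{n,i}(\cL)\geq\hT_n(\cL)\right).
\]

\subsection{Joint Limit and Bootstrapped P-Value}

Recall that $\varphi_{0,t}\equiv1$. For any process $\{U_t\}$ write
\[
\cS_{n,i}(U)\equiv\frac1{\sqrt n}\sum_{t=1}^n\varphi_{i,t}U_t,\qquad i=0,1,2,\ldots
\]
Fix $\cL$, and let the vector $X_t$ stack $m_t$ and $\epsilon_t\epsilon_{t-h}-\gamma(h)$ for $h=0,\ldots,\cL$. For these $h$, both $r_t(h)$ and $z_t(h)$ are linear in $X_t$. All limits below are under the joint law of the data and the multipliers.

\begin{lemma}\label{lm:clt}
Under Assumptions \ref{as:dgp} and \ref{as:plug}.b, the variance of $\cS_{n,0}(X)$ converges to a matrix $\Sigma$. For each $k$, the vectors $\cS_{n,0}(X),\ldots,\cS_{n,k}(X)$ converge jointly in distribution to independent $N(0,\Sigma)$ vectors.
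\end{lemma}

\begin{lemma}\label{lm:expand}
Under Assumptions \ref{as:dgp} and \ref{as:plug}.a,b,c, for each $h\geq1$ and $i\geq1$:
\[
\sqrt n\{\hat\rho_n(h)-\rho(h)\}=\cS_{n,0}(z(h))+o_p(1)\qquad\text{and}\qquad
\sqrt n\,\hat\rho_{n,i}(h)=\cS_{n,i}(r(h))+o_p(1).
\]
The first expansion does not require Assumption \ref{as:plug}.c.
\end{lemma}

Under $H_0$ we have $z_t(h)=r_t(h)$, so the statistic and its bootstrap copies are asymptotically iid. This leads to the main result.

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:dgp}, \ref{as:plug} and \ref{as:map}.a hold, let $M_n\to\infty$, and fix $c\in(0,1/2]$. There is a nondecreasing sequence of positive integers $\bar\cL_n\to\infty$, with $\bar\cL_n=O(n^c/\ln n)$, such that for every integer sequence $\cL_n\to\infty$ with $\cL_n\leq\bar\cL_n$, and every $\alpha\in(0,1)$:\\
a. under $H_0$ and Assumption \ref{as:map}.b, $P(\hat p_n(\cL_n)<\alpha)\to\alpha$;\\
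b. under $H_1$, $P(\hat p_n(\cL_n)<\alpha)\to1$.
\end{theorem}

\begin{remark}
HM's Theorem 2.5 is the case $c=\min\{\zeta,\kappa,1/2\}$. The sequence is $o(n)$, and it is not unique because every slower divergent sequence also works. As in HM, it depends on the data generating process.
\end{remark}

The same steps deliver the limit in HM's Theorem 2.3. Let $\{\cZ(h)\}$ be the zero mean Gaussian process whose covariances are the long-run covariances of $\{z_t(h)\}$.

\begin{corollary}\label{cor}
Let Assumptions \ref{as:dgp} and \ref{as:plug}.a,b hold. Suppose $\vartheta$ is continuous and does not decrease when coordinates are appended. For any $c\in(0,1/2]$ there is a nondecreasing $\cL_n\to\infty$, $\cL_n=O(n^c/\ln n)$, such that, on $[0,\infty]$,
\[
\vartheta\left(\left[\sqrt n\,\hat\omega_n(h)\{\hat\rho_n(h)-\rho(h)\}\right]_{h=1}^{\cL_n}\right)\dto\lim_{\cL\to\infty}\vartheta\left([\omega(h)\cZ(h)]_{h=1}^{\cL}\right).
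\]
\end{corollary}

\section{Ties and the Maximum Lag}\label{sec:scope}

The following examples explain the form of Theorem \ref{th:main} and play no part in its proof. In each of them $y_t=\epsilon_t$ is iid $N(0,1)$ and no filter is used. Thus $H_0$ and HM's assumptions hold, and the $\cZ(h)$ are iid $N(0,1)$.

\begin{example}[Assumption \ref{as:map}.b cannot be dropped]
Take unit weights. For $a\in\mathbb R^{\cL}$ write $|a|_\infty\equiv\max_h|a_h|$, and let
\[
\vartheta(a)\equiv\max\left\{|a|_\infty,\ \cL\min\{|a|_\infty,1\}\right\}.
\]
This map is continuous, subadditive, zero only at the origin, at most $\cL|a|_\infty$, divergent as $\|a\|\to\infty$, and nondecreasing when coordinates are appended. It therefore meets all of HM's axioms. Let $\cL_n\to\infty$ be arbitrary. Since $nE[\hat\gamma_n(h)^2]\leq1$ for $h\geq1$,
\[
P\left(\hT_n(\cL_n)>\cL_n\right)\leq P\left(\hat\gamma_n(0)<1/2\right)+4/\cL_n\to0 .
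\]
On the other hand, for fixed $k$ and large $n$, $\hT_{n,1}(\cL_n)\geq\cL_n$ whenever $\sqrt n|\hat\rho_{n,1}(h)|\geq1$ for some $h\leq k$. By Lemmas \ref{lm:clt} and \ref{lm:expand}, the probability of that event tends to $1-P(|\cZ(1)|<1)^k$. As $k$ is arbitrary, $E[\hat p_n(\cL_n)]\to1$. The rejection probability tends to zero, not to $\alpha$.
\end{example}

\begin{example}[no growth bound is sufficient]
Take the maximum transform and any $\cL_n\to\infty$. For $2k\leq\cL_n$, let $\hat\omega_n(h)=1/|\hat\rho_n(h)|$ if $k<h\leq2k$, and $\hat\omega_n(h)=1$ otherwise. Then $\hT_n(\cL_n)=\sqrt n$. Hence $\hT_{n,1}(\cL_n)<\hT_n(\cL_n)$ forces $|\hat\rho_{n,1}(h)|<|\hat\rho_n(h)|$ for all $k<h\leq2k$, an event whose probability tends to $2^{-k}$. If $k=k_n\to\infty$ slowly enough, then $E[\hat p_n(\cL_n)]\to1$. Yet the weight at each fixed lag eventually equals one, so HM's condition on the weights holds for every $\kappa$.
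\end{example}

\begin{example}[the growth bound is not necessary]
Take the maximum transform, and let $k_n$ be a lag sequence supplied by Theorem \ref{th:main} for unit weights. Change the weights to $n^{-2}$ for $h>k_n$, and let $\cL_n$ be the integer part of $n/\ln n$. We have $|\hat\rho_n(h)|\leq1$ and $|\hat\rho_{n,1}(h)|\leq2\max_t|\varphi_{1,t}|=o_p(\sqrt n)$. Lags beyond $k_n$ thus contribute $o_p(1)$ to either maximum, while the contribution of lag one tends in law to $|\cZ(1)|$. It follows that $E|\hat p_n(\cL_n)-\hat p_n(k_n)|\to0$, so the test with $\cL_n$ lags has correct asymptotic size.
\end{example}

\section{Conclusion}\label{sec:conclude}

We prove the validity of the bootstrapped max-correlation test by treating the sample as one more bootstrap draw. The NED and mixing rates serve only to produce a martingale approximation, so the proof applies to other stationary ergodic processes that admit one. Section \ref{sec:scope} shows that an explicit admissible rate for $\cL_n$ would require further assumptions. We do not address HM's separate result on automatic lag selection.

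\appendix
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{remark}{0}\renewcommand{\theremark}{A.\arabic{remark}}

\section{Appendix: Proofs}\label{app}

Write $E_t\equiv E[\,\cdot\,|\fV_{-\infty}^t]$. Besides the ergodic theorem and basic facts on weak convergence, we use two textbook results.

\medskip\noindent\emph{Mixing inequality} \citep[Theorem 14.2]{Davidson}. If the scalar $W$ is $\fV_t^\infty$-measurable with mean zero, and $p\geq2$, then $\|E_{t-l}W\|_2\leq6(\alpha^{(\upsilon)}_l)^{1/2-1/p}\|W\|_p$.

\medskip\noindent\emph{Martingale central limit theorem} \citep[Theorem 2.3]{McLeish}. If $\{\eta_{n,t}\}_{t=1}^n$ is a martingale difference array, $E[\max_t\eta_{n,t}^2]\to0$, and $\sum_t\eta_{n,t}^2\pto v$ for a constant $v>0$, then $\sum_t\eta_{n,t}\dto N(0,v)$.

\medskip
We also note that if $W_1,\ldots,W_n$ share a square integrable law that does not depend on $n$, then
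\begin{equation}\label{max}
\frac1nE\Big[\max_{t\leq n}W_t^2\Big]\leq\frac1{\sqrt n}+E\left[W_1^2I(W_1^2>\sqrt n)\right]\to0 .
\end{equation}

The first lemma supplies every law of large numbers that we need.

\begin{lemma}\label{lm:lln}
Let $\{U_t\}$ be stationary, ergodic and integrable. Let $\{w_t\}$ be independent of $\{U_t\}$ and constant on blocks, with iid block values from a fixed integrable law. Then $n^{-1}\sum_{t=1}^nw_tU_t\pto E[w_1]E[U_1]$.
\end{lemma}

\noindent\textbf{Proof.}\quad The number of blocks diverges, so $n^{-1}\sum_tw_t\pto E[w_1]$, and we may assume $E[U_1]=0$. Sum block by block and apply the $L_1$ ergodic theorem:
\[
\Big\|\frac1n\sum_{t=1}^nw_tU_t\Big\|_1\leq E|w_1|\left(\Big\|\frac1{b_n}\sum_{t=1}^{b_n}U_t\Big\|_1+\frac{b_n}{n}\|U_1\|_1\right)\to0 .\qquad\mathcal{QED}.
\]

The second is the classical martingale approximation. Step 1 of its proof is the usual passage from NED to a mixingale \citep[cf.][Chapter 17]{Davidson}, and Step 2 is the projection argument of \citet{Hannan} and \citet{Heyde}.

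\begin{lemma}\label{lm:mart}
Under Assumptions \ref{as:dgp} and \ref{as:plug}.b there are ergodic, square integrable martingale differences $\{d_t,\fV_{-\infty}^t\}$, jointly stationary with $\{X_t\}$, such that $\Delta(k)\equiv\|\sum_{t=1}^k(X_t-d_t)\|_2^2=o(k)$.
\end{lemma}

\noindent\textbf{Proof.}

\noindent\textbf{Step 1.}\quad Write $W_t^{(l)}\equiv E[W_t|\fV_{t-l}^{t+l}]$. The product $\epsilon_t^{(l)}\epsilon_{t-h}^{(l)}$ is $\fV_{t-h-l}^{t+l}$-measurable, and its $L_2$ distance from $\epsilon_t\epsilon_{t-h}$ is at most $2\|\epsilon_t\|_4Kl^{-1/2-\iota}$. Conditional expectations are best $L_2$ approximations, so $X_t$ is $L_2$-NED with size $1/2$, and $\|X_t-E_{t+l}X_t\|_2\leq\|X_t-X_t^{(l)}\|_2$. The mixing inequality, applied to each coordinate of $X_t^{(l)}$ with $p=r/2$, gives
\[
\|E_{t-2l}X_t\|_2\leq\|X_t-X_t^{(l)}\|_2+K\big(\alpha_l^{(\upsilon)}\big)^{(r-4)/(2r)} .
\]
By Assumption \ref{as:dgp}.b, therefore,
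\begin{equation}\label{mixingale}
\|X_t-E_{t+l}X_t\|_2+\|E_{t-l}X_t\|_2\leq Kl^{-1/2-\iota}.
\end{equation}

\noindent\textbf{Step 2.}\quad The projections $\Pi_t\equiv E_t-E_{t-1}$ are mutually orthogonal, and $\pi_j\equiv\|\Pi_{t+j}X_t\|_2$ does not depend on $t$. By \eqref{mixingale}, $X_t=\sum_{j\in\mathbb Z}\Pi_{t+j}X_t$ in $L_2$ and $\sum_{|j|>l}\pi_j^2\leq Kl^{-1-2\iota}$. The Cauchy--Schwarz inequality yields $\sum_{l<|j|\leq2l}\pi_j\leq Kl^{-\iota}$, and summing over $l=1,2,4,\ldots$ shows $\sum_j\pi_j<\infty$. We may thus define martingale differences
\[
d_t\equiv\sum_{j\in\mathbb Z}\Pi_tX_{t-j}.
\]
Each $d_t$ is the same function of $(\upsilon_t,\upsilon_{t-1},\ldots)$, and mixing implies ergodicity, so $\{d_t\}$ is ergodic and jointly stationary with $\{X_t\}$. For fixed $j$, the sum $\sum_{t=1}^k(\Pi_{t+j}X_t-\Pi_tX_{t-j})$ telescopes to $2\min\{|j|,k\}$ orthogonal terms of norm $\pi_j$. Dominated convergence now gives
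\[
\sqrt{\Delta(k)/k}\leq\sum_{j\in\mathbb Z}\pi_j\sqrt{2\min\{|j|/k,1\}}\to0 .\qquad\mathcal{QED}.
\]

\medskip\noindent\textbf{Proof of Lemma \ref{lm:clt}.}\quad Put $\Sigma\equiv E[d_td_t']$. For $i\geq1$, the multipliers of different blocks are uncorrelated and independent of $\{X_t,d_t\}$. Hence, by Lemma \ref{lm:mart},
\[
\|\cS_{n,0}(X-d)\|_2^2=\frac{\Delta(n)}n\to0\qquad\text{and}\qquad
\|\cS_{n,i}(X-d)\|_2^2\leq\frac{\Delta(b_n)}{b_n}+K\frac{b_n}n\to0 .
\]
This proves the variance claim and lets us replace $X_t$ with $d_t$.

Fix vectors $\lambda_0,\ldots,\lambda_k$ and let $\eta_t\equiv\sum_{i=0}^k\varphi_{i,t}\lambda_i'd_t$, so that $\sum_i\lambda_i'\cS_{n,i}(d)=n^{-1/2}\sum_t\eta_t$. The $\eta_t$ are martingale differences for the filtration generated by $\fV_{-\infty}^t$ and all of the multipliers. Their law depends on neither $t$ nor $n$, so \eqref{max} applies to them. Since $E[\varphi_{i,t}\varphi_{j,t}]=I(i=j)$ for all $i,j\geq0$, Lemma \ref{lm:lln} yields
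\[
\frac1n\sum_{t=1}^n\eta_t^2=\sum_{i,j=0}^k\frac1n\sum_{t=1}^n\varphi_{i,t}\varphi_{j,t}\,\lambda_i'd_td_t'\lambda_j\pto v\equiv\sum_{i=0}^k\lambda_i'\Sigma\lambda_i .
\]
If $v=0$ then $\eta_t=0$ almost surely. Otherwise $n^{-1/2}\sum_t\eta_t\dto N(0,v)$ by the martingale central limit theorem. The Cram\'er--Wold device completes the proof. \QED

\bigskip\noindent\textbf{Proof of Lemma \ref{lm:expand}.}\quad Fix $h\geq0$ and $i\geq0$. Let $g_t(\theta)$ be either the product $\epsilon_t(\theta)\epsilon_{t-h}(\theta)$ or a coordinate of $m_t(\theta)$, and let $\dot g_t(\theta)$ be its gradient.

\medskip\noindent\textbf{Step 1.}\quad We show that, uniformly over $\theta$ on the segment joining $\theta_0$ and $\hat\theta_n$,
\begin{equation}\label{slope}
\frac1n\sum_{t=1+h}^n\varphi_{i,t}\dot g_t(\theta)\pto I(i=0)E[\dot g_t].
\end{equation}
At $\theta_0$ this is Lemma \ref{lm:lln}. For the rest of the segment define
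\begin{align*}
B_t&\equiv1+\max_{u\in\{t,t-h\}}\sup_{\theta\in\cN}\left\{\|G_u(\theta)\|+\|s_u(\theta)\|\right\},\\
R_t(\delta)&\equiv\sup\left\{\|\dot g_t(\theta)-\dot g_t\|:\theta\in\cN,\ \|\theta-\theta_0\|\leq\min\{\delta,1/B_t\}\right\}.
\end{align*}
For $\theta$ in the last supremum and $u\in\{t,t-h\}$, both $f(x_{u-1},\phi)$ and $\ln\sigma_u(\theta)$ lie within one of their values at $\theta_0$, so $|\epsilon_u(\theta)|\leq K(1+|\epsilon_u|)$. By \eqref{grad}, the gradient of the product is then at most $K(1+|\epsilon_t|)(1+|\epsilon_{t-h}|)B_t$ in norm, which is integrable by H\"older's inequality. For $m_t(\theta)$, Assumption \ref{as:plug}.c provides an integrable bound. In either case $E[R_t(\delta)]\to0$ as $\delta\to0$, by dominated convergence.

Now $\hat\theta_n-\theta_0=O_p(n^{-1/2})$ by Lemma \ref{lm:clt}, and $\max_{t\leq n}B_t=o_p(\sqrt n)$ by \eqref{max}. Hence for each $\delta>0$, with probability tending to one, the left side of \eqref{slope} stays within $n^{-1}\sum_t|\varphi_{i,t}|R_t(\delta)$ of its value at $\theta_0$ along the whole segment. This bound has mean at most $E[R_t(\delta)]$, which proves \eqref{slope}.

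\medskip\noindent\textbf{Step 2.}\quad The mean value theorem, \eqref{slope} and Assumption \ref{as:plug}.b give
\begin{equation}\label{master}
\frac1{\sqrt n}\sum_{t=1+h}^n\varphi_{i,t}\left\{g_t(\hat\theta_n)-E[g_t]\right\}=\cS_{n,i}(g-E[g])+I(i=0)E[\dot g_t]'\cA\,\cS_{n,0}(m)+o_p(1),
\end{equation}
and the right side is $O_p(1)$ by Lemma \ref{lm:clt}.

Take $i=0$. For the product, \eqref{master} reads $\sqrt n\{\hat\gamma_n(h)-\gamma(h)\}=\gamma(0)\cS_{n,0}(r(h))+o_p(1)$. In particular $\hat\gamma_n(0)\pto\gamma(0)$, and the first expansion follows from
\[
\hat\rho_n(h)-\rho(h)=\frac{\hat\gamma_n(h)-\gamma(h)-\rho(h)\{\hat\gamma_n(0)-\gamma(0)\}}{\hat\gamma_n(0)} .
\]

Take $i\geq1$, and let $\bar g_n\equiv n^{-1}\sum_{t=1+h}^ng_t(\hat\theta_n)$. Centering at $\bar g_n$ in place of $E[g_t]$ changes the left side of \eqref{master} by
\[
\sqrt n\left(E[g_t]-\bar g_n\right)\times\frac1n\sum_{t=1+h}^n\varphi_{i,t}=O_p(1)\times o_p(1),
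\]
by the case $i=0$ and Lemma \ref{lm:lln}. By \eqref{rhoboot}, $\hat\gamma_n(0)\sqrt n\hat\rho_{n,i}(h)$ is a linear combination of these centered sums, with coefficient one for the product and $-\hat\cD_n(h)'\hat\cA_n$ for $m_t$. Since $\hat\cD_n(h)\pto\cD(h)$ by \eqref{slope}, the second expansion follows. \QED

\bigskip\noindent\textbf{Proof of Theorem \ref{th:main}.}\quad In Steps 1 and 2, $\cL$ is fixed and often suppressed.

\medskip\noindent\textbf{Step 1.}\quad Let $H_0$ and Assumption \ref{as:map}.b hold, and put $\cL_0\equiv1$. By Lemmas \ref{lm:clt} and \ref{lm:expand} and the mapping theorem, $(\hT_n,\hT_{n,1},\ldots,\hT_{n,k})$ converges in distribution to $k+1$ independent copies of $\vartheta([\omega(h)\cZ(h)]_{h=1}^{\cL})$. The Gaussian vector has a density by Assumption \ref{as:plug}.d, so by Assumption \ref{as:map}.b these copies are almost surely distinct.

Let $p_n\equiv P(\hT_{n,1}\geq\hT_n\,|\,\text{data})$. The draws are iid given the data, hence
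\[
E[p_n^k]=P\left(\hT_{n,1}\geq\hT_n,\ldots,\hT_{n,k}\geq\hT_n\right)\to\frac1{k+1}\qquad\text{for each }k,
\]
because each of the $k+1$ copies is equally likely to be the smallest. These are the moments of the uniform law on $[0,1]$, so $p_n$ converges to that law. So does $\hat p_n$, since $E[(\hat p_n-p_n)^2]\leq1/(4M_n)$. The uniform distribution function is continuous, and therefore
\[
e_n(\cL)\equiv\sup_{0<\alpha<1}\left|P(\hat p_n(\cL)<\alpha)-\alpha\right|\to0 .
\]

\noindent\textbf{Step 2.}\quad Let $H_1$ hold, pick $\cL_0\geq1$ with $\rho(\cL_0)\neq0$, and let $\cL\geq\cL_0$. The two lemmas and Assumption \ref{as:map}.a give $\hT_n\pto\infty$ and $\hT_{n,1}=O_p(1)$. In this case define instead
\[
e_n(\cL)\equiv E[\hat p_n(\cL)]=P\left(\hT_{n,1}\geq\hT_n\right)\to0 .
\]

\noindent\textbf{Step 3.}\quad In either case choose strictly increasing integers $n_{\cL}$, $\cL\geq\cL_0$, such that $e_n(\cL)\leq1/\cL$ and $n^c/\ln n\geq\cL$ for all $n\geq n_{\cL}$. Let $\bar\cL_n\equiv\max\{\cL:n_{\cL}\leq n\}$, or one if the set is empty. This sequence is nondecreasing, divergent and $O(n^c/\ln n)$. If $\cL_n\to\infty$ and $\cL_n\leq\bar\cL_n$, then $n\geq n_{\cL_n}$ for large $n$, so $e_n(\cL_n)\leq1/\cL_n\to0$. That is claim (a), and it gives claim (b) by Markov's inequality. \QED

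\bigskip\noindent\textbf{Proof of Corollary \ref{cor}.}\quad Fix a metric for weak convergence on $[0,\infty]$. Let $e_n(\cL)$ be the distance between the law of the centered statistic with $\cL$ lags and that of $\vartheta([\omega(h)\cZ(h)]_{h=1}^{\cL})$. Lemmas \ref{lm:clt} and \ref{lm:expand} give $e_n(\cL)\to0$, and Step 3 above gives $e_n(\cL_n)\to0$. Finally, $\vartheta([\omega(h)\cZ(h)]_{h=1}^{\cL_n})$ increases to the stated limit. \QED

\begin{remark}\label{rm:joint}
Joint stationarity of the data and the mixing base enters only through Lemma \ref{lm:clt}, and that lemma holds without it. Suppose only that $\{X_t\}$ is stationary and ergodic, with the same NED bounds. Then \eqref{mixingale} still holds for every $t$. The lemma concerns the law of $\{X_t\}$ alone, so we may pass to a stationary version by the standard device of averaging over shifts.

Put $V_t(j)\equiv E_tX_{t+j}$ and $V_t\equiv[V_t(j)]_{j\in\mathbb Z}$. Shift $\{X_t,V_t\}$ by an independent time that is uniform on $\{1,\ldots,N\}$. All coordinates are bounded in $L_2$, hence tight and uniformly integrable, so there is a weak limit along a subsequence $N\to\infty$. The limit is jointly stationary, $\{X_t\}$ keeps its law, and $X_{t+j}-V_t(j)$ remains orthogonal to bounded continuous functions of $(V_t,V_{t-1},\ldots)$. Thus $V_t(j)=E[X_{t+j}|V_t,V_{t-1},\ldots]$, and \eqref{mixingale} holds for this filtration by Fatou's lemma. Step 2 of Lemma \ref{lm:mart} then produces a stationary $\{d_t\}$ with $\Delta(k)=o(k)$.

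Ergodicity of $\{d_t\}$ served only to make the $L_1$ limit $E[d_td_t'|\mathcal I]$ of the averages of $d_td_t'$ constant, where $\mathcal I$ is the invariant $\sigma$-field. That remains true. For $j\geq1$, the $d_td_{t-j}'$ are stationary integrable martingale differences, so their averages tend to zero and $E[d_td_{t-j}'|\mathcal I]=0$. Therefore $E[d_td_t'|\mathcal I]=E[\cS_{k,0}(d)\cS_{k,0}(d)'|\mathcal I]$ for every $k$. As $k\to\infty$ this differs by $o(1)$ in $L_1$ from $E[\cS_{k,0}(X)\cS_{k,0}(X)'|\mathcal I]$, which is constant because $\{X_t\}$ is ergodic.
\end{remark}

\end{document}
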